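\documentclass[aps,prb,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Limits on the suppression of conductance fluctuations\\ by a probe attached to a ballistic chaotic cavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chaotic cavity with ideal contacts, described by the circular ensemble, is coupled through $N$ channels to a probe. The probe may be any quantum device, with or without memory, which acts on one electron at a time and is prepared independently of the sample. A lower bound on the variance of the conductance $G$ (in units of $2e^2/h$) is proved for all such probes and all channel numbers, and is shown to be sharp for $N\to\infty$. For single-channel contacts the smallest variance is asymptotic to $\frac14N^{-2}$ if time-reversal symmetry is broken ($\beta=2$), and to $\frac23N^{-2}$ if it is not ($\beta=1$). B\"uttiker's voltage probe is therefore asymptotically optimal for $\beta=2$, but not for $\beta=1$, where it gives $\frac34N^{-2}$. For these contacts, no sequence of probes with fluctuations of order $1/N$ has a Gaussian limit distribution.
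\end{abstract}

\maketitle

\section{Introduction}

The conductance of a small conductor fluctuates from sample to sample, and a standard way to weaken the fluctuations is to attach a lead in which the electrons lose their phase. In B\"uttiker's model this lead ends in a reservoir which draws no net current~\cite{But}. Brouwer and Beenakker~\cite{BB95}, and independently Baranger and Mello~\cite{BM95}, applied the model to a ballistic chaotic cavity. For single-channel contacts to source and drain and an ideal voltage lead with $N\gg1$ channels, they obtained
\begin{equation}
\var G=\begin{cases}\frac34N^{-2}+O(N^{-3})&\text{if }\beta=1,\\[2pt] \frac14N^{-2}+O(N^{-3})&\text{if }\beta=2.\end{cases}\label{old}
\end{equation}
Here $G$ is in units of $2e^2/h$, and $\beta=1$ or $2$ according to whether time-reversal symmetry is preserved or broken.

Other probes have been studied since: a lead with many weakly coupled channels~\cite{BB97}, a closed stub with a fluctuating potential~\cite{PB,BMi}, and repeated measurements~\cite{BST}. The first of these gives a narrower distribution at intermediate coupling, but returns to Eq.~(\ref{old}) at strong coupling. Reference~\cite{BB97} also showed that the limit distribution is not the Gaussian expected in Refs.~\cite{BB95,BM95}. Each of these calculations concerns one particular device, and we know of no bound that holds for all devices. It is not evident that there should be one. The fluctuations (\ref{old}) are carried by the fraction $\sim1/N$ of the electrons which miss the probe. The other electrons visit it of order $N$ times, and a bias of order $1/N$ in their exit probabilities would suffice for a cancellation.

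We show that such a cancellation is impossible. For every $N$-channel probe which acts on one electron at a time and is prepared independently of the sample, a cavity with ideal single-channel contacts has
\begin{equation}
\var G\ge\begin{cases}\dfrac{2(N+4)}{3(N+2)(N+3)(N+5)}&\text{if }\beta=1,\\[10pt] \dfrac{1}{4(N+1)(N+3)}&\text{if }\beta=2.\end{cases}\label{main}
\end{equation}
At $N=0$ the bound equals the phase-coherent variance~\cite{coh}, and for $N\to\infty$ it is asymptotically attained. For $\beta=2$ the voltage probe attains it. For $\beta=1$ we construct a probe with memory which does, lowering the coefficient in Eq.~(\ref{old}) from $\frac34$ to $\frac23$. This probe has $\langle G\rangle=\frac13$ for every $N$, a property which Refs.~\cite{BB95,BM95} found for the voltage probe at $N=1$. We also show that the non-Gaussian limit is not peculiar to the voltage probe. Whenever the fluctuations are of order $1/N$, the limit distribution has a divergent exponential moment.

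The class of probes is defined in Sec.~\ref{s2}. In Sec.~\ref{s3} the bound, for contacts with any number of channels, is reduced to a correlation inequality, which is proved in Sec.~\ref{s4}. Section~\ref{s5} contains the examples, and Sec.~\ref{s6} treats the distribution.

\section{Formulation of the problem}\label{s2}

Leads $1$ and $2$ carry the current and have $N_1,N_2\ge1$ channels. Lead $3$ connects the cavity to the probe and has $N$ channels. We abbreviate $n=N_1+N_2$, $M=n+N$, and $\epsilon=2-\beta$. The scattering matrix of the cavity is
\begin{equation}
S=\begin{pmatrix}r&t'\\ t&r'\end{pmatrix},
\end{equation}
where the $n\times n$ block $r$ belongs to leads $1$ and $2$ together. It has the invariant distribution on the $M\times M$ matrices which are unitary ($\beta=2$), or unitary and symmetric ($\beta=1$). Brackets $\langle\cdots\rangle$ denote the average over this circular ensemble. The usual transmission and reflection coefficients $T_{12}$, $R_{11}$, etc.\ carry lead indices, while matrix elements carry channel indices.

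We will need the standard fact that $\sqrt N\,r$ converges for $N\to\infty$, with all moments, to a complex Gaussian matrix $\zeta$. [It follows, for instance, from Eq.~(\ref{FK}) below.] The elements $\zeta_{kl}$ have mean zero and variance $1+\epsilon\delta_{kl}$. They are independent, except that $\zeta$ is symmetric for $\beta=1$.

A \emph{probe} consists of a Hilbert space $\cal E$ of internal states, a unit vector $e_0\in\cal E$, and an operator $U$ on $\mathbb C^N\otimes\cal E$ with $\|U\|\le1$. None of these may depend on $S$. The probe starts in the state $e_0$, and $U$ acts each time the electron enters lead $3$. If the probe does not absorb, $U$ is an isometry. The amplitude for scattering from channel $l$ to channel $k$ ($k,l\le n$) is a vector in $\cal E$,
\begin{equation}
\sigma_{kl}=r_{kl}\,e_0+f_{kl},\qquad f=\sum_{s\ge0}f^{(s)},\qquad
f^{(s)}_{kl}=\sum_{i,j}t'_{ki}\,t_{jl}\,[U(r'U)^s]_{ij}\,e_0.\label{amp}
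\end{equation}
The conductance is the total transmission probability,
\begin{equation}
G=\sum_{k\,\in\,\text{lead }1}\ \sum_{l\,\in\,\text{lead }2}\|\sigma_{kl}\|^2 .\label{G}
\end{equation}

To see that the series converges, first replace $S$ by $\rho S$ with $\rho<1$, so that it converges in norm. An incoming wave $\chi\in\mathbb C^n$ then produces a wave $y$ entering the probe, with $(\sigma\chi,y)=\rho S(\chi\otimes e_0,Uy)$. Since $\|Uy\|\le\|y\|$, we have $\|\sigma\chi\|\le\|\chi\|$. The term $f^{(s)}$ is homogeneous of degree $s+2$ in $S$, and terms of different degree are orthogonal in the ensemble. Letting $\rho\to1$, we find that the series converges in mean square and that $\sigma$ is almost surely a contraction.

The familiar models are special cases. Let $\cal E$ have an orthonormal basis of finite words $w$, let $e_0$ be the empty word, and put
\begin{equation}
U\,|j\rangle|w\rangle=\sum_i\sqrt{p_{ij}}\;|i\rangle|w,j,i\rangle,\qquad \sum_ip_{ij}=1.
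\end{equation}
The word records the path of the electron, so that probabilities add. For $p_{ij}=1/N$ the sum over paths is a geometric series with ratio $R_{33}/N$, and gives B\"uttiker's formula
\begin{equation}
G=T_{12}+\frac{T_{13}T_{32}}{T_{31}+T_{32}}.\label{volt}
\end{equation}
A block-diagonal matrix $p$ describes several voltage probes. A tunnel barrier with reflection amplitude $\rho$ replaces $U$ by the contraction $(U-\rho)(1-\rho U)^{-1}$. Classical noise is included by taking for $\cal E$ a space of square-integrable functions of the noise, and mixed initial states are included by purification. Measurements with feedback are included by storing the outcomes in $\cal E$.

The definition has three restrictions. It describes a single electron, with the probe in the same initial state for each electron. It excludes Andreev reflection. It also excludes a probe tuned to the individual sample, with which the conductance can be controlled completely~\cite{EG}.

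\section{Lower bound for an arbitrary probe}\label{s3}

We compare $G$ with a quantity that does not involve the probe,
\begin{equation}
\Xi=\frac{(N_1+\epsilon)(N_2+\epsilon)(T_{12}+T_{21})-N_2(N_2+\epsilon)R_{11}-N_1(N_1+\epsilon)R_{22}}{(n+\epsilon)(n+2\epsilon)}.\label{Xi}
\end{equation}
As we will see, it has mean zero and variance
\begin{equation}
V=\begin{cases}\dfrac{2N_1N_2(N_1+1)(N_2+1)}{(n+1)(n+2)}\,\dfrac{M+2}{M(M+1)(M+3)}&\text{if }\beta=1,\\[10pt]
\dfrac{N_1^2N_2^2}{n^2(M^2-1)}&\text{if }\beta=2.\end{cases}\label{V}
\end{equation}
Our main result is that \emph{for all $N_1$, $N_2$, $N$, and every probe,}
\begin{equation}
\cov(G,\Xi)\ge V,\qquad\text{\emph{and hence}}\qquad
\var G\ \ge\ V+\big\langle(G-\langle G\rangle-\Xi)^2\big\rangle\ \ge\ V.\label{bound}
\end{equation}
The second statement follows from the first upon expanding the square. For $N_1=N_2=1$ it gives Eq.~(\ref{main}).

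The first step of the proof uses only symmetry. For an operator $Q$ on $\mathbb C^n\otimes\mathbb C^n$ define
\[
Q[\sigma]=\sum Q_{kl,k'l'}\,(\sigma_{kl},\sigma_{k'l'}),
\]
and define $Q[r]$ in the same way. (Inner products are antilinear in the first argument.) Then $G=(P_1\otimes P_2)[\sigma]$, where $P_1$ and $P_2$ project on the two leads.

The ensemble is invariant under $S\to\diag(u,1)\,S\,\diag(v^{\rm T},1)$, where $u,v\in U(n)$ and $v=u$ if $\beta=1$. Both $r$ and $\sigma$ transform with $u\otimes v$. Let $\cal T$ be the irreducible space of operators that contains $Q_0=|22\rangle\langle11|$. For $\beta=2$ it is spanned by the tensor products of two traceless matrices. For $\beta=1$ it consists of the operators on symmetric tensors with vanishing partial trace. In both cases it occurs only once among all operators, because the weight of $Q_0$ occurs only once.

Let $Q_*$ be the orthogonal projection of $P_1\otimes P_2$ on $\cal T$, and let $C=\tr Q_*^2$. For $\beta=2$ one has $Q_*=(P_1-N_1/n)\otimes(P_2-N_2/n)$.

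For $\beta=1$ the symmetric tensors split under $U(N_1)\times U(N_2)$ into three inequivalent subspaces. We denote their projectors by $\Pi_1,\Pi_2,\Pi_0$ and their dimensions by $d_1=\frac12N_1(N_1+1)$, $d_2=\frac12N_2(N_2+1)$, $d_0=N_1N_2$. The operator $Q_*$ commutes with this subgroup and has zero partial trace. It is therefore a multiple of $\Pi=2\Pi_0/d_0-\Pi_1/d_1-\Pi_2/d_2$. Since $\tr\Pi(P_1\otimes P_2)=1$, we have $Q_*=\Pi/\tr\Pi^2$. For either $\beta$ the outcome is
\begin{equation}
Q_*[r]=\Xi,\qquad C=\frac{N_1N_2(N_1+\epsilon)(N_2+\epsilon)}{(1+\epsilon)(n+\epsilon)(n+2\epsilon)}.\label{C}
\end{equation}

Because $\cal T$ contains no invariant element, $\langle\Xi\rangle=0$. The averages $\langle\overline{Q[r]}\,Q'[\sigma]\rangle$ and $\langle\overline{Q[r]}\,Q'[r]\rangle$ are invariant sesquilinear forms in $Q$ and $Q'$. By Schur's lemma, for $Q\in\cal T$ and any $Q'$ each equals a constant times $\tr Q^\dagger Q'$. We determine the constants from $Q=Q'=Q_0$ and then take $Q=Q_*$. This gives $\var\Xi=C\langle|S_{11}S_{22}|^2\rangle$ and
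\begin{equation}
\cov(G,\Xi)=C\,\big\langle(S_{11}\sigma_{22},S_{22}\sigma_{11})\big\rangle
=\var\Xi+C\,\big\langle(S_{11}f_{22},S_{22}f_{11})\big\rangle.\label{cov}
\end{equation}
The cross terms between $r e_0$ and $f$ vanish, because they pair polynomials of different degree.

It remains to determine the sign of the last term. In the next section we prove the following inequality. \emph{Let the $F_{ij}$ be arbitrary polynomials in the elements $S_{i'j'}$ with $i',j'\ge3$, and let $\phi_{kl}=\sum_{i,j\ge3}S_{ki}F_{ij}S_{jl}$. Then, for $\beta=1,2$,}
\begin{equation}
\big\langle\,\overline{S_{22}\,\phi_{11}}\;S_{11}\,\phi_{22}\big\rangle\ \ge\ 0.\label{ineq}
\end{equation}
In an orthonormal basis of $\cal E$, each component of a partial sum of $f$ has the form $\phi$. We sum over the components and pass to the mean-square limit. The last term in Eq.~(\ref{cov}) is then seen to be non-negative, which proves Eq.~(\ref{bound}).

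Two extensions are immediate. First, $P_2\otimes P_1$ has the same projection $Q_*$. The bound therefore also holds for the mean of the two transmission probabilities, which is the conductance of a non-reciprocal system under symmetric bias~\cite{BST}.

Second, a barrier of transparency $0<\Gamma<1$ in lead $3$ may be counted as part of the cavity. Then $S$ has the density $|\kappa(r')|^2$ with respect to the circular ensemble~\cite{BB95}, where $\kappa\propto\det(1-\sqrt{1-\Gamma}\,r')^{-(\beta M+\epsilon)/2}$. This density has the symmetry used above. Since $\kappa$ is a uniform limit of polynomials in $r'$, Eq.~(\ref{ineq}) applies to $\kappa f$. The cross terms vanish if $(e_0,f_{kl})=0$, as is the case for any network of voltage probes. For such probes $\var G\ge C\langle|S_{11}S_{22}|^2\rangle$ also holds with the average taken in the presence of the barrier.

\section{A correlation inequality for the circular ensembles}\label{s4}

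We prove Eq.~(\ref{ineq}) by writing its left-hand side as a sum of two non-negative terms. The decomposition was suggested by the commutation relations of Toeplitz operators on matrix balls~\cite{Toep}. The operators that appear in it are Jucys--Murphy elements, whose connection with matrix integrals is known~\cite{JM}.

We start from the theorem of Hua, Faraut, and Kor\'anyi~\cite{FK}. Let $z$ be an $M\times M$ matrix of variables, symmetric if $\beta=1$. The polynomials in $z$ decompose into irreducible spaces ${\cal P}_\lambda$, one for each Young diagram $\lambda$ with at most $M$ rows. For $\beta=2$ the group is $U(M)\times U(M)$ and the highest weight is $\lambda$ in each factor. For $\beta=1$ the group is $U(M)$ and the highest weight is $2\lambda$. The space ${\cal P}_\lambda$ is generated by the product of the leading principal minors whose sizes are the column lengths of $\lambda$. By Pieri's rule, multiplication by an element of $z$ adds one box to $\lambda$.

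Let $(p|q)_{\rm F}$ be the Fock product, with reproducing kernel $\exp(\frac12\beta\tr zz'^\dagger)$. In this product $z_{xy}$ is adjoint to $\partial_{xy}=\partial/\partial z_{xy}$ (with $x\ne y$ if $\beta=1$). The theorem states that
\begin{equation}
(p|q)\equiv\big\langle\overline{p(S)}\,q(S)\big\rangle=(p|\Omega^{-1}q)_{\rm F},\qquad
\Omega\big|_{{\cal P}_\lambda}=\prod_{(i,j)\in\lambda}\Big(M+\frac2\beta j-i\Big),\label{FK}
\end{equation}
where $(i,j)$ is the box in row $i$ and column $j$.

It is convenient to have four distinct \emph{labels} $a,b,c,d$ in place of the indices $1$ and $2$. For $\beta=2$ we let $a,c$ be the rows $1,2$, and $b,d$ the columns $1,2$. For $\beta=1$ we let $a,c$ be the indices $1,2$, and we enlarge $z$ to size $M+2$ with two new indices $b,d$.

In the latter case the right-hand side of Eq.~(\ref{FK}), with $M$ unchanged, defines $(p|q)$ for the enlarged matrix. It is positive definite and $U(M+2)$-invariant on the sum of the ${\cal P}_\lambda$ with at most $M+1$ rows. It agrees with the original product on polynomials free of $b$ and $d$. The omitted spaces consist of multiples of $\det z$, in which every index occurs at least twice in each monomial. We will only meet polynomials in which some label occurs at most once, and these have no component in the omitted spaces.

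Let $L_{xy}$ be the derivation which replaces the index $y$ by $x$. (For $\beta=2$ both must be rows or both columns.) Invariance gives $L_{xy}^\dagger=L_{yx}$. On polynomials in which $x$ occurs exactly once in each monomial, define
\begin{equation}
(xy)=L_{xy}L_{yx}-1,\qquad J_x=\sum_{j=3}^M(xj).
\end{equation}
The operator $(xy)$ interchanges $x$ with an occurrence of $y$, summed over the occurrences. It is self-adjoint and at least $-1$, so that $J_x\ge2-M$.

We need a rule for partial integration. Let $x,y$ be labels which do not occur in $p$ and which occur once each in $q$. With $\nu=M+\epsilon$, the rule is
\begin{equation}
(p\,|\,\partial_{xy}q)=\big(z_{xy}\,p\,\big|\,(\nu+D_x)\,q\big)=\big(z_{xy}\,p\,\big|\,(\nu+D_y)\,q\big).\label{parts}
\end{equation}
Here $D_x=\sum_w(xw)$ and $D_y=\sum_w(yw)$, the sums running over all admissible indices $w\ne x,y$.

To derive it, note from Eq.~(\ref{FK}) that the adjoint of $\partial_{xy}$ is $\Omega z_{xy}\Omega^{-1}$. Let $\Delta$ be the sum of all transpositions of the index positions in a monomial. (For $\beta=2$ use either the row positions or the column positions.) By Schur--Weyl duality, $\Delta$ acts on ${\cal P}_\lambda$ as the sum of $j-i$ over the diagram $\lambda$ if $\beta=2$, and over the diagram $2\lambda$ if $\beta=1$. Adding the box $(i,j)$ to $\lambda$ raises this sum by $j-i$ or by $4j-2i-1$, respectively. Comparison with Eq.~(\ref{FK}) gives
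\begin{equation}
\Omega z_{xy}\Omega^{-1}=\begin{cases}(M+\frac12)z_{xy}+\frac12[\Delta,z_{xy}]&\text{if }\beta=1,\\[2pt] Mz_{xy}+[\Delta,z_{xy}]&\text{if }\beta=2.\end{cases}
\end{equation}
The commutator consists of the transpositions that involve $x$ or $y$. Applied to $p$, it gives $(1+D_x+D_y)z_{xy}p$ for $\beta=1$ and $D_xz_{xy}p$ for $\beta=2$. Moreover $D_xz_{xy}p=D_yz_{xy}p$, because for each factor $z_{ij}$ of $p$ both operators turn $z_{xy}z_{ij}$ into $z_{iy}z_{xj}+\epsilon z_{jy}z_{xi}$. Hence $\Omega z_{xy}\Omega^{-1}p=(\nu+D_x)z_{xy}p=(\nu+D_y)z_{xy}p$. Self-adjointness of $D_x$ and $D_y$ now yields Eq.~(\ref{parts}).

Let $\cal F$ be the space of polynomials $\phi=\phi_{ab}$ in which $a$ and $b$ occur once each and $c$ and $d$ do not occur. Other subscripts will indicate a renaming of the labels. On $\cal F$ define
\begin{equation}
A=\nu+J_a,\qquad B=\nu+J_b+\epsilon\,(ab),\qquad [\phi,\psi]=(z_{cd}\phi_{ab}|z_{cd}\psi_{ab}).
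\end{equation}
The operators $A$ and $B$ preserve the degree. They commute with multiplication by $z_{cd}$, so they are self-adjoint and at least $2$ in the inner product $[\cdot,\cdot]$ as well.

They also commute with each other. For $\beta=2$ one acts on rows and the other on columns. For $\beta=1$ the operator $B$ commutes with the unitary group of the indices $a,3,\dots,M$, and $A$ is built from the generators of that group. It follows that $B^{-1}A^{-1}$ is a positive operator.

Take $\phi\in\cal F$, with $\phi_{ab}=\phi_{ba}$ if $\beta=1$. For $\psi\in\cal F$ write
\begin{equation}
K(\psi)=(z_{cd}\phi_{ab}\,|\,z_{ab}\psi_{cd}),\qquad K'(\psi)=(z_{cd}\phi_{ab}\,|\,z_{cb}\psi_{ad}),\qquad \psi^\circ=\partial_{ab}\psi_{ab}.
\end{equation}
We apply Eq.~(\ref{parts}) three times.

(i) Let $p=\phi_{ab}$ and $q=z_{cb}\psi_{ad}$, and use $D_d=J_d+\epsilon(da)+(db)$. Here $\partial_{cd}q=0$. The operator $\nu+J_d+\epsilon(da)$ acts as $B$ on $\psi$, and $(db)q=z_{cd}\psi_{ab}$. Therefore
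\begin{equation}
0=K'(B\psi)+[\phi,\psi].\label{i}
\end{equation}

(ii) Let $p=\phi_{ab}$ and $q=z_{ab}\psi_{cd}$, and use $D_c=J_c+(ca)+\epsilon(cb)$. Here $\partial_{cd}q=z_{ab}\psi^\circ$. The operator $\nu+J_c$ acts as $A$ on $\psi$, and $(ca)q=z_{cb}\psi_{ad}$. For $\beta=1$ there is also the term $(cb)q=z_{ca}\psi_{bd}$. It contributes $K'(\psi)$, as one sees by interchanging $a$ and $b$ on both sides of the inner product. Therefore
\begin{equation}
(\phi\,|\,z_{ab}\psi^\circ)=K(A\psi)+(1+\epsilon)K'(\psi).\label{ii}
\end{equation}

(iii) Let $p=\psi^\circ$ and $q=\psi_{ab}$, with $x=a$ and $y=b$. This gives
\begin{equation}
(\psi^\circ|\psi^\circ)=(z_{ab}\psi^\circ\,|\,A\psi).\label{iii}
\end{equation}

Since Eq.~(\ref{i}) holds for all $\psi$, we have $K'(\psi)=-[\phi,B^{-1}\psi]$. We now choose $\psi=A^{-1}\phi$ in Eqs.~(\ref{ii}) and (\ref{iii}), and arrive at
\begin{equation}
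(z_{cd}\phi_{ab}\,|\,z_{ab}\phi_{cd})=(\psi^\circ|\psi^\circ)+(1+\epsilon)\,[\phi,B^{-1}A^{-1}\phi]\ \ge\ 0.\label{sos}
\end{equation}
For $\beta=2$ this is Eq.~(\ref{ineq}).

For $\beta=1$ we may assume that $F_{ij}=F_{ji}$, since symmetrization does not change $\phi_{11}$ or $\phi_{22}$. The operator $L=L_{ab}L_{cd}$ maps the two polynomials on the left of Eq.~(\ref{sos}) to $z_{22}\phi_{11}$ and $z_{11}\phi_{22}$. On both of them $L^\dagger L=[1+(ab)][1+(cd)]$ equals $4$. The left-hand side of Eq.~(\ref{ineq}) is thus four times that of Eq.~(\ref{sos}), and the proof is complete.

The same identity supplies the moment needed in Sec.~\ref{s3}. For $\phi=z_{ab}$ one has $A\phi=\nu\phi$, $B\phi=(\nu+\epsilon)\phi$, and $\psi^\circ=1/\nu$. The left-hand side of Eq.~(\ref{sos}) equals $[\phi,\phi]$. Solving for this quantity, and including the factor $4$ for $\beta=1$, we find
\begin{equation}
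\langle|S_{11}S_{22}|^2\rangle=\begin{cases}\dfrac{4(M+2)}{M(M+1)(M+3)}&\text{if }\beta=1,\\[10pt] \dfrac1{M^2-1}&\text{if }\beta=2.\end{cases}
\end{equation}
Multiplication by $C$ gives Eq.~(\ref{V}).

\section{Probes which approach the bound}\label{s5}

We now let $N\to\infty$ at fixed $N_1$ and $N_2$. Since $\langle\|r\|^8\rangle=O(N^{-4})$, any probe with
\begin{equation}
G=\text{constant}+\Xi+O(\|r\|^4),\label{crit}
\end{equation}
uniformly in $N$, has $\var G=V+O(N^{-3})$.

For $\beta=2$ the voltage probe has this property. By unitarity, Eq.~(\ref{volt}) may be written as
\[
G=T_{12}+\frac{(N_1-R_{11}-T_{12})(N_2-R_{22}-T_{12})}{n-\tr r^\dagger r}.
\]
Its expansion is Eq.~(\ref{crit}), with constant $N_1N_2/n$.

For $\beta=1$ we use the following device. At the first visit of the electron it measures the channel state in the overcomplete basis of all unit vectors $\eta\in\mathbb C^N$. It stores the outcome $\eta$ and emits the electron in the time-reversed state $\bar\eta$. At each later visit it discards the incoming state and emits the same $\bar\eta$ again. (The first step is the optimal approximate transposition known in quantum information theory~\cite{BDPS}.)

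Formally, $\cal E$ is the orthogonal sum of $\mathbb Ce_0$ and of the spaces of square-integrable functions $h(\eta)$ with values in $(\mathbb C^N)^{\otimes s}$, $s\ge0$. The measure $d\eta$ is the uniform probability measure on the unit sphere. The probe is the isometry
\begin{equation}
[U(y\otimes e_0)](\eta)=\sqrt N\,(\eta^\dagger y)\,\bar\eta,\qquad
[U(y\otimes h)](\eta)=\bar\eta\otimes\big(h(\eta)\otimes y\big).
\end{equation}

Let $x_1=\|\eta^\dagger tP_1\|^2$ and $x_2=\|\eta^\dagger tP_2\|^2$. The electrons from lead $2$ produce the outcome $\eta$ with weight $Nx_2\,d\eta$. Because $t'=t^{\rm T}$, each emission of $\bar\eta$ leads to an exit through lead $1$ or $2$ with probability $x_1$ or $x_2$. Different numbers of visits leave the probe in orthogonal states. Summing the geometric series, we obtain
\begin{equation}
G=T_{12}+N\int d\eta\,\frac{x_1x_2}{x_1+x_2}.\label{retr}
\end{equation}
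Every electron eventually leaves, and the transmission is the same in both directions. For $N=1$ the formula coincides with Eq.~(\ref{volt}).

To compute the mean, we average over the rotations $u$ of Sec.~\ref{s3}. These leave $x_1+x_2$ fixed and give $x_1/(x_1+x_2)$ a beta distribution with parameters $N_1,N_2$. The integrand therefore averages to $\theta(x_1+x_2)$, with $\theta=N_1N_2/[n(n+1)]$. The second term of Eq.~(\ref{retr}) becomes $\theta\tr t^\dagger t=\theta(n-\tr r^\dagger r)$. The first term averages to $\theta\tr r^\dagger r$, because the symmetric tensors form an irreducible representation. Hence
\begin{equation}
\langle G\rangle=\frac{N_1N_2}{n+1}\qquad\text{for every }N.
\end{equation}
This is the phase-coherent value, with the full weak-localization correction. (Energy averaging is another process that reduces the fluctuations and leaves this correction intact~\cite{BMi}.)

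To compute the variance, we use the homogeneity of the integrand to replace $N\int d\eta$ by the average over a standard complex Gaussian vector $\eta$. Then $\eta^\dagger t$ is Gaussian with covariance $1-r^\dagger r$. The second term of Eq.~(\ref{retr}) is a function of this covariance which does not depend on $N$. It is bounded, smooth near the unit matrix, and invariant under $U(N_1)\times U(N_2)$. Its linear term thus involves only the traces of the two diagonal blocks.

At the unit matrix $x_1$ and $x_2$ are independent gamma variables with shapes $N_1$ and $N_2$. The derivative with respect to a rescaling of the first block is the mean of $x_1x_2^2/(x_1+x_2)^2$, which equals $N_1N_2(N_2+1)/[(n+1)(n+2)]$. Consequently,
\begin{equation}
G=\frac{N_1N_2}{n+1}+T_{12}-\frac{N_2(N_2+1)(R_{11}+T_{12})+N_1(N_1+1)(R_{22}+T_{12})}{(n+1)(n+2)}+O(\|r\|^4).
\end{equation}
This is Eq.~(\ref{crit}). We conclude that \emph{for both values of $\beta$ and fixed $N_1,N_2$, the infimum of $\var G$ over all probes is $V+O(N^{-3})$.} For single-channel contacts,
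\begin{equation}
\inf\,\var G=\begin{cases}\frac23N^{-2}+O(N^{-3})&\text{if }\beta=1,\\[2pt] \frac14N^{-2}+O(N^{-3})&\text{if }\beta=2.\end{cases}\label{inf}
\end{equation}

From here on we take $N_1=N_2=1$. The device just described has to be reset for each electron, and one may ask whether the coefficient $\frac34$ can also be lowered by a probe in equilibrium. It can. To show this we need the polar decomposition, valid for $N\ge2$,
\begin{equation}
S=\begin{pmatrix}1&0\\0&g\end{pmatrix}
\begin{pmatrix}r&\alpha&0\\ \alpha'&-r^\dagger&0\\0&0&1\end{pmatrix}
\begin{pmatrix}1&0\\0&g'\end{pmatrix},\qquad
\alpha=\sqrt{1-rr^\dagger},\quad\alpha'=\sqrt{1-r^\dagger r}.\label{polar}
\end{equation}
The matrices $g$ and $g'$ are uniformly distributed in $U(N)$ and independent of $r$. For $\beta=2$ they are independent of each other. For $\beta=1$ one has $g'=g^{\rm T}$ and $\alpha'=\alpha^{\rm T}$.

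Let $\beta=1$, and let the probe contain $m/2$ degenerate levels in the maximally mixed state. They are coupled to the electron by a unitary symmetric matrix $W$ of size $Nm/2$. This matrix drifts slowly through its own circular ensemble, so that $G$ is averaged over $W$. We write $\mathbb E$ for this average.

Elimination of the last $N-2$ channels in Eq.~(\ref{polar}) turns $g^{\rm T}Wg$ into a unitary symmetric $m\times m$ matrix $w$. Its distribution is invariant under $w\to vwv^{\rm T}$ for $v\in U(m)$, so it is again circular. The scattering matrix of electron and levels together, and the conductance, are
\begin{equation}
\hat\sigma=r+\alpha w(1+r^\dagger w)^{-1}\alpha^{\rm T},\qquad
G=\tfrac12-\tfrac1{2m}\,\mathbb E\tr Z\hat\sigma Z\hat\sigma^\dagger .
\end{equation}
Here $Z=\diag(1,-1)$, and all $2\times2$ matrices act as the identity on the levels.

Terms of different degree in $w$ are orthogonal. Those of degree three or more contribute $O(\|r\|^4)$ to $\mathbb E\tr Z\hat\sigma Z\hat\sigma^\dagger$, and the term of degree zero contributes $\tr ZrZr^\dagger$. Since $\mathbb E\,wXw^\dagger=(\tr X+X^{\rm T})/(m+1)$, the term of degree one contributes $(m-2\tr rr^\dagger)/(m+1)+O(\|r\|^4)$.

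The term of degree two requires the fourth moment of $w$. This is a sum over the $24$ ways to match the four indices of $w,w$ with those of $\bar w,\bar w$~\cite{BB96}. The weight is $V_{11}=(m+2)/[m(m+1)(m+3)]$ for the eight matchings which keep the index pairs together, and $V_2=-V_{11}/(m+2)$ for the others. Ten matchings contain a factor $\tr Z=0$. The remaining $4+2+8$ give
\begin{align}
\mathbb E\tr Z(wr^\dagger w)Z(wr^\dagger w)^\dagger={}&2(V_{11}+V_2)\tr ZrZr^\dagger\nonumber\\
&+[m(V_{11}+V_2)+2V_{11}+6V_2]\tr rr^\dagger .
\end{align}
Collecting the three contributions, we find
\begin{align}
G&=\frac{m}{2(m+1)}+\frac{m+2}{4m(m+3)}\big[2(m+2)T_{12}-m(R_{11}+R_{22})\big]+O(\|r\|^4),\\
N^2\var G&\to\frac{(m+2)^2\,[(m+2)^2+2m^2]}{4m^2(m+3)^2}.
\end{align}
In the last step we used that $2NT_{12}$, $NR_{11}$, and $NR_{22}$ tend to independent exponential variables with mean $2$. For $m\to\infty$ one recovers the coefficient $\frac34$. For six levels ($m=12$) the coefficient is $(77/90)^2\approx0.732$, which is smaller.

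\section{Limit distribution of the conductance}\label{s6}

Suppose first that a sequence of probes attains the bound asymptotically. By Eq.~(\ref{bound}), $N(G-\langle G\rangle-\Xi)$ then tends to zero in mean square, so that the limit distribution is fixed. Let the $\xi_i$ be independent exponential variables with mean $1$. For $\beta=2$, $4N(G-\langle G\rangle)$ tends to $\xi_1+\xi_2-\xi_3-\xi_4$, which is the distribution found in Ref.~\cite{BB97}. For $\beta=1$, $x=3N(G-\langle G\rangle)$ tends to $2\xi_1-\xi_2-\xi_3$, with density
\begin{equation}
P(x)=\begin{cases}\frac29\,e^{-x/2}&\text{if }x\ge0,\\[2pt] \big(\frac29+\frac13|x|\big)e^{-|x|}&\text{if }x<0.\end{cases}
\end{equation}

A Gaussian cannot be obtained by accepting a larger coefficient. \emph{Let $N_1=N_2=1$, and consider any sequence of probes with $N\to\infty$ and $\var G=O(N^{-2})$. If a subsequence of $X_N=N(G-\langle G\rangle)$ converges in distribution to $X$, then}
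\begin{equation}
\big\langle e^{4|X|}\big\rangle=\infty.\label{tail}
\end{equation}
The voltage probe at $\beta=2$ shows that the number $4$ cannot be lowered.

For the proof we study the conditional average $\bar G(r)$ of $G$ at fixed $r$, which is the average over $g$ and $g'$ in Eq.~(\ref{polar}). Substitution into Eq.~(\ref{amp}) gives $f^{(s)}=\alpha H_s(r^\dagger)\alpha'$. Here $H_s$ is a $2\times2$ matrix of polynomials in the elements of $r^\dagger$, with coefficients in the Hilbert space of $\cal E$-valued functions of $g,g'$.

The $H_s$ are orthogonal to each other and to $e_0$, because they transform differently under $g\to e^{i\varphi}g$. The argument of Sec.~\ref{s2}, applied at fixed $r$, then bounds $\sum_s\|\alpha H_s\alpha'\|^2$ by $2$. Hence $H=\sum_sH_s$ is holomorphic in $r^\dagger$ for $\|r\|<\frac12$, and is bounded there by an absolute constant. By Cauchy's estimates,
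\[
\bar G(r)=|r_{12}|^2+\|(\alpha H\alpha')_{12}\|^2
\]
has derivatives up to fourth order bounded by an absolute constant for $\|r\|\le\frac14$. This function is invariant under $r\to e^{i\varphi}r$, and it lies between $0$ and $1$ for all $r$. It follows that
\begin{equation}
\bar G(r)=\bar G(0)+q_N(r)+O(\|r\|^4),
\end{equation}
where $q_N$ is a Hermitian form. Both its coefficients and the remainder are bounded uniformly in $N$ and in the probe.

Pass to a further subsequence along which $q_N\to q$. The conditional average $Y_N=N(\bar G-\langle G\rangle)$ of $X_N$ then converges, with its moments, to $Y=q(\zeta)-\langle q(\zeta)\rangle$. Because $\Xi$ depends only on $r$, Eq.~(\ref{bound}) gives
\[
\langle Y\,\Xi(\zeta)\rangle=\lim N^2\cov(G,\Xi)\ \ge\ \langle\Xi(\zeta)^2\rangle .
\]
The Cauchy--Schwarz inequality implies $\langle Y^2\rangle\ge\langle\Xi(\zeta)^2\rangle\ge\frac14$. On diagonalizing $q$ we may write $Y=\sum_i\mu_i(\xi_i-1)$, with at most four terms and $\sum_i\mu_i^2\ge\frac14$. Some $|\mu_i|$ is therefore at least $\frac14$, so that $\langle e^{4|Y|}\rangle=\infty$.

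Finally, Jensen's inequality gives $\langle(|X_N|-\tau)_+\rangle\ge\langle(|Y_N|-\tau)_+\rangle$ for every $\tau\ge0$. The second moments are bounded, so the inequality passes to the limits $X$ and $Y$. Multiplication by $e^{4\tau}$ and integration over $\tau$ yields Eq.~(\ref{tail}).

\section{Conclusion}

For a chaotic cavity with ideal contacts, and a probe which acts on single electrons without prior knowledge of the sample, the $N^{-2}$ law of Refs.~\cite{BB95,BM95} cannot be improved. The reason is a sign: the contribution to $G$ of the electrons which visit the probe is never anticorrelated with the direct contribution $\Xi$. Without time-reversal symmetry the coefficient cannot be improved either. With time-reversal symmetry and single-channel contacts it can be improved by exactly a factor $\frac89$. The ratio of the variances for $\beta=1$ and $\beta=2$, which is $3$ for the voltage probe, is $\frac83$ for optimal probes.

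Two questions remain open. The first is the best coefficient for $\beta=1$ among probes in equilibrium, which we have only located between $\frac23$ and $(77/90)^2$. The second is the exact optimum at finite $N$. For a non-absorbing probe with $N=1$, the average of $G$ over the phase of $S$ is Eq.~(\ref{volt}), as in Ref.~\cite{PSFB}. Averaging cannot increase the variance, so the values $\frac1{18}$ ($\beta=1$) and $\frac5{108}$ ($\beta=2$) of Ref.~\cite{BB95} are the exact minima in that case. They exceed the values $\frac5{108}$ and $\frac1{32}$ given by Eq.~(\ref{main}). For $N\ge2$ we do not know the exact minimum.

\end{document}
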